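# The optimal constant in Talagrand's tail bound for empirical processes with polynomial bracketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a countable class of $[0,1]$-valued functions that, for each $0<\varepsilon\le1$, is covered by $(V/\varepsilon)^v$ brackets of squared $L^2$ size $\varepsilon$, where $V\ge1$ and $v\ge1/2$. For $M^2\ge v$ and every sample size, the supremum of the empirical process exceeds $M$ with probability at most
$$\frac{K\log(eV)}{M}\Big(\frac{(2e^3+o(1))VM^2}{v}\Big)^v e^{-2M^2},$$
where $K$ is universal and $o(1)$ tends to $0$ as $M^2/v\to\infty$. No number smaller than $2e^3$ works for all large $v$, even for classes of sets. Under uniform entropy and for VC classes we obtain explicit leading constants, which we do not prove optimal. For classes of sets with bracketing entropy at most $A\varepsilon^{-\alpha}$, $0<\alpha<1$, we find the exact second term of the logarithm of the worst-case tail as $M\to\infty$.

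## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables in a measurable space $\Omega$, with laws $P_1,\dots,P_n$, and set $P=n^{-1}\sum P_i$. We write $Qf$ for $\int f\,dQ$. Let $\mathcal F$ be a countable class of measurable functions from $\Omega$ to $[0,1]$. Sets are identified with their indicators. We study
$$\tau(M)=\Pr\Big(\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\big(f(X_i)-P_if\big)\Big|\ge M\sqrt n\Big).$$

Set $d_Q(f,g)=Q(f-g)^2$. For sets, this is the measure of the symmetric difference. The bracket $[f_1,f_2]$ is $\{f;\ f_1\le f\le f_2\}$, and its *size* is $d_P(f_1,f_2)$. Given $V\ge1$ and $v\ge1/2$, we consider three hypotheses.

(i) For each finitely supported probability $Q$ and each $0<\varepsilon\le1$, there is a subset of $\mathcal F$ with at most $(V/\varepsilon)^v$ elements such that every $f\in\mathcal F$ satisfies $d_Q(f,g)\le\varepsilon$ for some $g$ in this subset.

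(ii) For each $0<\varepsilon\le1$, at most $(V/\varepsilon)^v$ brackets of size at most $\varepsilon$ cover $\mathcal F$.

(iii) $v$ is an integer and $\mathcal F$ is a Vapnik–Chervonenkis (VC) class of sets of index at most $v$, that is, it shatters no set of $v+1$ points.

Following Alexander [1] and Massart [12], Talagrand [19, Theorem 1.1] proved that for classes of sets and i.i.d. observations, either (i) or (ii) with $v\ge1$ implies
$$\tau(M)\le\frac{K(V)}{M}\Big(\frac{K(V)M^2}{v}\Big)^ve^{-2M^2}.\tag{1.1}$$
(Small values of $M$ must be excluded, since the right-hand side vanishes at $0$.) His proof allows an unspecified multiple of $V$ in the parenthesis when $M$ is large enough. He raised the question of the numerical constants, and did not expect his method to give the optimal ones. For functions, his bound [19, Theorem 1.3] lacks the factor $1/M$. An exposition is in [21, Section 2.14].

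The optimal constant is known for half-lines [13]. Explicit constants are known for concentration of the supremum around its mean [14], but these inequalities do not give the polynomial factor in (1.1). The recent extension of the optimal VC rate to real-valued classes [2] is stated up to universal constants. We know of no earlier determination of the constant in the parenthesis of (1.1).

Throughout, $K$ is a universal constant whose value may change from line to line.

**THEOREM 1.1.** *Assume one of* (i), (ii), (iii), *and set respectively*
$$W=4V,\qquad W=V,\qquad W=1/\log2.$$
*Then, for all $n\ge1$ and all $M\ge\sqrt v$,*
$$\tau(M)\le\frac{K\log(eW)}{M}\Big(\frac{2e^3WM^2}{v}\Big)^v\exp\Big(-2M^2+Kv\Big(\frac v{M^2}\Big)^{1/4}\Big).\tag{1.2}$$

Denote by $\phi$ the standard normal density, and set $\Phi(u)=\int_u^\infty\phi$. In the next statement the observations are i.i.d.

**THEOREM 1.2.** (a) *Given $0<c<2e^3$, there is $v_0$ with the following property. For all $v\ge v_0$ and $V\ge1$, there are a probability $P$ and a class of sets satisfying* (ii) *such that, for all sufficiently large $M$,*
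$$\liminf_{n\to\infty}\tau(M)\ge\frac1M\Big(\frac{cVM^2}{v}\Big)^ve^{-2M^2}.$$

(b) *Given integers $D\ge v\ge1$, there are a probability $P$ and a class satisfying* (iii) *such that, as $M\to\infty$,*
$$\liminf_{n\to\infty}\tau(M)\ge(1-o(1))\binom Dv\Big(\frac{8M^2}{D}\Big)^v\Phi(2M).$$

**COMMENTS.**

1. Set $\Theta(V,v)=\limsup_{M\to\infty}\sup M^{1-2v}e^{2M^2}\tau(M)$, where the supremum runs over all $n$, all laws and all classes satisfying (ii). The two theorems give, for every $V\ge1$,
$$\lim_{v\to\infty}v\,\Theta(V,v)^{1/v}=2e^3V.$$
This is the sense in which the constant is optimal. We have not computed the constants $K$ of (1.2).

2. Under (i) and (iii) the optimal constants remain open. For VC classes, the lower and upper limits corresponding to Comment 1 lie between $8e>21.7$ and $2e^3/\log2<58$. Part (b) also shows that the power $2v-1$ cannot be lowered for any index $v$. This was known for $v=1$ [18], and the case $v\ge2$ is raised in [19].

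3. Theorem 1.1 applies to functions, and the laws $P_i$ may differ. The exponent called $v$ in [19, Theorem 1.3] is our $2v$, so (1.2) recovers the power of $M$ lost there.

The method is not restricted to polynomial bracketing numbers. The following result concerns a variation suggested at the end of Section 6 of [19].

**THEOREM 1.3.** *Fix $A>0$ and $0<\alpha<1$, and set $\gamma=\alpha/(1+\alpha)$. Let $\tau^*(M)$ be the supremum of $\tau(M)$ over all $n$, all laws, and all countable classes of sets that are covered, for each $0<\varepsilon\le1$, by at most $\exp(A\varepsilon^{-\alpha})$ brackets of sets of size at most $\varepsilon$. Then, as $M\to\infty$,*
$$\log\tau^*(M)=-2M^2+(1+o(1))\,\Xi(M),\qquad \Xi(M)=\frac{(1+\alpha)^2}{1-\alpha}A^{1-\gamma}\Big(\frac{2M^2}{\alpha}\Big)^\gamma.$$

Here are the method and the plan. We do not partition the class. Instead we estimate the expected maximum of a family of likelihood ratios. In the Gaussian case this is the Wills functional, which Vitale [22] used to obtain tail bounds. In Section 2 we bound its logarithm by an average of capacities of Gaussian channels.

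Mourtada [15] characterized both this logarithm and the capacity up to universal factors. Information-theoretic descriptions of the Gaussian width are given by Liu [11] and Zadik [23], and with optimal constants in [24], through entropic optimal transport. Theorem 2.4 below is a counterpart of the upper bounds of these works for the Wills functional, and we prove it in full.

In Section 3 we pass to empirical processes by Lindeberg's replacement method with a smoothed maximum, as in [5]. The point is that the error is *relative*: it is absorbed by a slight increase of the Gaussian variance. In Section 4 we show that the factor $1/M$ can be recovered from the moment generating function. Section 5 contains the upper bounds. As in [19], a fourth order term in the exponent takes care of the values of $M$ that are large compared to $n^{1/4}$. Section 6 contains the examples, the main one being modeled on the random energy models of Derrida [6].

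## 2. Gaussian processes and capacity

Let $T$ be a finite subset of a Hilbert space. We identify a finite-dimensional subspace containing $T$ with $\mathbb R^d$, and denote by $G$ a standard Gaussian vector of $\mathbb R^d$. Writing $I$ for mutual information, with natural logarithms, we set
$$\operatorname{Cap}_T(s)=\sup_U I(U;\sqrt s\,U+G),$$
where $U$ ranges over the $T$-valued random variables independent of $G$.

We use two known facts. The first is the formula of Guo, Shamai and Verdú [9], applied conditionally: if $E|Y|^2<\infty$ and $(Y,O)$ is independent of $G$, then
$$\frac{d}{ds}I(Y;\sqrt s\,Y+G\mid O)=\frac12E\big|Y-E(Y\mid O,\sqrt s\,Y+G)\big|^2.\tag{2.1}$$
The second is the Brascamp–Lieb inequality [4]: a probability density $e^{-F}$ with $\nabla^2F\ge\kappa\,\mathrm{Id}$, $\kappa>0$, has covariance at most $\kappa^{-1}\mathrm{Id}$.

**LEMMA 2.1.** *If $N$ closed balls of radius $\rho$, with arbitrary centers, cover $T$, then $\operatorname{Cap}_T(s)\le\log N+s\rho^2/2$.*

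**PROOF.** Let $c(U)$ be the center of the first ball containing $U$. The information is at most $\log N+I(U;\sqrt sU+G\mid c(U))$. The second term is at most the mean relative entropy of $N(\sqrt sU,\mathrm{Id})$ with respect to $N(\sqrt s\,c(U),\mathrm{Id})$, hence at most $s\rho^2/2$. □

For VC classes we compare with an erasure channel. This device is familiar in information theory (see [16]) and is related to the subsampling argument of Haussler [10].

**LEMMA 2.2.** *Let $Q$ be finitely supported, and let $T\subset L^2(Q)$ consist of indicators from a class satisfying* (iii). *Then, for $s\ge8v\log2$,*
$$\operatorname{Cap}_T(s)\le v\log\frac{es}{8v\log2}.$$

**PROOF.** Let $q_1,\dots,q_d$ be the masses of the atoms of $Q$. Write $U=(\sqrt{q_j}\,\xi_j)_{j\le d}$, with $\xi_j\in\{0,1\}$. Let $R$ be an independent random set that contains each $j$ independently with probability $r_j=1-e^{-mq_j}$. Set
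$$O=\big(\sqrt sU+G,\ R,\ (\xi_j)_{j\in R}\big),\qquad J(s,m)=I(U;O),\qquad p_j=\Pr(\xi_j=1\mid O).$$
With $h$ the binary entropy, we have
$$\partial_sJ=\frac12\sum q_jE\,p_j(1-p_j),\qquad \partial_mJ=\sum q_jE\,h(p_j).$$
The first formula is (2.1). For the second, note that $J$ is affine in each $r_j$, with slope $E(h(p_j)\mid j\notin R)$. Also $dr_j/dm=q_j(1-r_j)$, and $h(p_j)=0$ when $j\in R$.

Both derivatives are continuous. Since $h(p)\ge4(\log2)\,p(1-p)$, we get $\partial_mJ\ge8(\log2)\,\partial_sJ$. Hence $J(s,0)\le J(0,m)$ for $m=s/(8\log2)\ge v$. By Sauer's lemma [17], the class has at most $\sum_{k\le v}\binom{|R|}k$ traces on $R$. As $\sum r_j\le m$,
$$J(0,m)\le\log E\sum_{k\le v}\binom{|R|}{k}\le\log\sum_{k\le v}\frac{m^k}{k!}\le v\log\frac{em}{v}.\qquad\square$$

The interpolation in the next proof is of the type used in stochastic localization [7].

**LEMMA 2.3.** *Let $\varphi$ be smooth and convex on $\mathbb R^d$, and let $U$ take finitely many values in $\mathbb R^d$. Suppose that, given $U=x$, the density of $Y$ is proportional to $\exp(\langle x,y\rangle-\varphi(y)-|y|^2/2)$. Then $I(U;Y)\le I(U;U+G)$.*

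**PROOF.** Take $G,G'$ independent standard Gaussian vectors, independent of $(U,Y)$. Set
$$O_1=\sqrt r\,Y+G',\qquad O_2=\sqrt s\,U+G,\qquad O=(O_1,O_2),\qquad J(r,s)=I(U;O).$$
Given $Y$, the variable $O_1$ is independent of $(U,O_2)$. Thus
$$J=I(U;O_2)+I(Y;O_1\mid O_2)-I(Y;O_1\mid U,O_2).$$
From (2.1) and the Pythagorean theorem we get
$$\partial_sJ=\tfrac12E|U-E(U\mid O)|^2,\qquad\partial_rJ=\tfrac12E|E(Y\mid U,O)-E(Y\mid O)|^2.$$
These are continuous in $(r,s)$, by Bayes' formula and dominated convergence.

We have $E(Y\mid U,O)=b(U,O_1)$, where $b(x,o)$ is the barycenter of the density proportional to
$$\exp\big(\langle x,y\rangle-\varphi(y)-|y|^2/2-|o-\sqrt r\,y|^2/2\big).$$
The derivative of $b$ in $x$ is the covariance of this density. By Brascamp–Lieb, $b$ is therefore $(1+r)^{-1}$-Lipschitz in $x$. Expressing the conditional variances given $O$ through two conditionally independent copies of $U$, we obtain $\partial_rJ\le(1+r)^{-2}\partial_sJ$.

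It follows that $J(r,1/(1+r))$ is nonincreasing in $r$. At $r=0$ it equals $I(U;U+G)$. It is at least $I(U;Y+G'/\sqrt r)$, whose lower limit as $r\to\infty$ is at least $I(U;Y)$ by lower semicontinuity. □

**THEOREM 2.4.** *For $s>0$ and $x\in T$, set $L_x(y)=\exp(\sqrt s\langle x,y\rangle-s|x|^2/2)$. Then, for $0<\theta\le1$,*
$$\log E\Big(\sum_{x\in T}L_x(G)^{1/\theta}\Big)^\theta\le\theta\log|T|+\int_\theta^1\operatorname{Cap}_T(s/u^2)\,du.$$

**PROOF.** For a probability $\pi$ on $T$ and $u>0$, set $F=\sum_x\pi_xL_x^{1/u}$, and consider Gallager's function [8]
$$\Psi(u,\pi)=\log EF(G)^u,\qquad\Psi(u)=\max_\pi\Psi(u,\pi).$$
For each $y$, the function $u\mapsto u\log F(y)$ is convex. By Hölder's inequality, $\Psi(\cdot,\pi)$ and hence $\Psi$ are convex. Also $\Psi(1)=0$.

Fix $u<1$ at which $\Psi$ is differentiable, and a maximizer $\pi$. Then $\Psi'(u)=\partial_u\Psi(u,\pi)$. Consider a pair $(U,Y)$ with law
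$$e^{-\Psi(u)}\,\pi_x\,L_x(y)^{1/u}F(y)^{u-1}\,\Pr(G\in dy).$$
Since $\pi$ is a maximizer, $E\,L_x(G)^{1/u}F(G)^{u-1}$ takes the same value at all points $x$ of the support of $\pi$. Therefore $U$ has law $\pi$. The conditional law of $U$ given $Y=y$ is $p_x(y)=\pi_xL_x(y)^{1/u}/F(y)$, and direct differentiation gives
$$\partial_u(F^u)=-F^u\sum_xp_x\log(p_x/\pi_x).$$
Thus $\Psi'(u)=-I(U;Y)$.

Lemma 2.3 applies to the pair $(\sqrt s\,U/u,\,Y)$, with the convex function $\varphi=(1-u)\log F$. Hence $-\Psi'(u)\le\operatorname{Cap}_T(s/u^2)$. We integrate from $\theta$ to $1$, and bound $\Psi(\theta)$ from below by taking $\pi$ uniform. □

## 3. The basic inequality

For a class $\mathcal G$ of functions, set
$$Z_{\mathcal G}=\sup_{f\in\mathcal G}\sum_{i\le n}\big(f(X_i)-P_if\big).$$
The capacity of $\mathcal G$ is computed in $L^2(P)$.

**THEOREM 3.1.** *There is a universal $c_0>0$ such that, for every finite class $\mathcal G$ of $[0,1]$-valued functions and every $0<\lambda\le8$,*
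$$\log Ee^{\lambda Z_{\mathcal G}}\le\frac{n\lambda^2}{8}-c_0n\lambda^4+\Delta,\tag{3.1}$$
*with $\Delta=\log|\mathcal G|$. If $100\lambda\le\theta\le1$, then* (3.1) *also holds with*
$$\Delta=\theta\log|\mathcal G|+\int_\theta^1\operatorname{Cap}_{\mathcal G}(s_0/u^2)\,du,\qquad s_0=n\lambda^2e^{50\lambda/\theta}.\tag{3.2}$$

The main step is the replacement of one observation by a Gaussian process.

**LEMMA 3.2.** *Consider $\beta\ge1$ with $\beta\lambda\le1/100$, and set $\mu=\lambda e^{25\beta\lambda}$. Let $X$ have law $Q$, and let $(G_f)_{f\in\mathcal G}$ be a centered Gaussian process with covariance $Q(fg)$. Set*
$$a_f=\lambda f(X)-\log Qe^{\lambda f},\qquad\tilde a_f=\mu G_f-\mu^2Qf^2/2.$$
*Then, for all positive numbers $p_f$,*
$$E\Big(\sum_fp_fe^{\beta a_f}\Big)^{1/\beta}\le E\Big(\sum_fp_fe^{\beta\tilde a_f}\Big)^{1/\beta}.$$

**PROOF.** *Step 1.* By homogeneity we assume $\sum p_f=1$. Set $\Lambda(t)=\log\sum p_fe^{ta_f}$, and define $\tilde\Lambda$ in the same way from $\tilde a$. Then $Ee^{\Lambda(1)}=Ee^{\tilde\Lambda(1)}=1$. We have
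$$\frac{\Lambda(\beta)}\beta-\Lambda(1)=\int_1^\beta\frac1{b^2}\int_0^bt\Lambda''(t)\,dt\,db,$$
$$\Lambda''(t)=\frac12\sum_{f,g}p_fp_g(a_f-a_g)^2e^{t(a_f+a_g)-2\Lambda(t)},$$
and the same formulas hold for $\tilde\Lambda$.

For $x\le y$, we have $e^x(y-x)\le e^y-e^x\le e^y(y-x)$. We use the upper bound for $e^{\Lambda(\beta)/\beta}-e^{\Lambda(1)}$, and the lower bound for the corresponding difference with $\tilde\Lambda$. It then suffices to prove, for all $f,g$ and $0<t\le\beta$, that
$$E(a_f-a_g)^2e^{S}\le e^{7\beta\lambda}\lambda^2d_Q(f,g)\le E(\tilde a_f-\tilde a_g)^2e^{\tilde S},\tag{3.3}$$
where
$$S=t(a_f+a_g)-2\Lambda(t)+\Lambda(\beta)/\beta,\qquad\tilde S=t(\tilde a_f+\tilde a_g)-2\tilde\Lambda(t)+\tilde\Lambda(1).$$

*Step 2.* Since $|a_f|\le\lambda$, we have $S\le5\beta\lambda$. Set $h=f-g$. By the mean value theorem, $a_f-a_g=\lambda(h(X)-Q'h)$, where $Q'$ is the probability proportional to $e^{\lambda(g+\zeta h)}Q$ for some $\zeta\in[0,1]$. Its density with respect to $Q$ lies between $e^{-\lambda}$ and $e^\lambda$. Hence
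$$Q(h-Q'h)^2\le e^\lambda Q'(h-Q'h)^2\le e^\lambda Q'h^2\le e^{2\lambda}Qh^2.$$
This proves the first inequality of (3.3).

*Step 3.* We have $\beta\mu\le1$ and $\|\tilde a_f\|_2\le3\mu/2$. For $0<t\le\beta$, the monotonicity of $\tilde\Lambda(t)/t$ gives
$$\sum p_f\tilde a_f\le\tilde\Lambda(t)/t\le\mu\tilde\Lambda(1/\mu).$$
Moreover $E\,\tilde\Lambda(1/\mu)_+^2\le Ee^{\tilde\Lambda(1/\mu)}\le e^{1/2}$. Thus $\|\tilde\Lambda(t)\|_2\le3t\mu$, and $\|\tilde S\|_2\le12\beta\mu$.

The variable $\xi=\tilde a_f-\tilde a_g$ is Gaussian, so $E\xi^4\le3(E\xi^2)^2$. Also $E\xi^2\ge\mu^2d_Q(f,g)$. Using $e^x\ge1-|x|$ and the Cauchy–Schwarz inequality, we get
$$E\xi^2e^{\tilde S}\ge(1-12\sqrt3\,\beta\mu)E\xi^2\ge(1-27\beta\lambda)\,e^{50\beta\lambda}\lambda^2d_Q(f,g).$$
Since $1-27x\ge e^{-33x}$ for $0\le x\le1/100$, the second inequality of (3.3) follows. □

**PROOF OF THEOREM 3.1.** We first show that, for $0\le f\le1$ and every probability $Q$,
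$$\log Qe^{\lambda(f-Qf)}\le\lambda^2/8-c_0\lambda^4.\tag{3.4}$$
By convexity, it is enough to treat a nondegenerate Bernoulli variable. The left-hand side is then
$$\frac14\int_0^\lambda(\lambda-t)\Big(1-\tanh^2\frac{t+t_0}2\Big)dt$$
for some real $t_0$. We have $|t+t_0|\ge\lambda/8$ on a subset of $[0,\lambda/2]$ of measure at least $\lambda/4$. So this quantity is at most $\lambda^2/8-(\lambda^2/32)\tanh^2(\lambda/16)$, which gives (3.4) for $\lambda\le8$.

Set $\ell_f=\prod_{i\le n}e^{\lambda f(X_i)}/P_ie^{\lambda f}$. By (3.4), inequality (3.1) holds with $\Delta=\log E\max_f\ell_f$. This is at most $\log|\mathcal G|$, because $E\ell_f=1$.

For (3.2), take $\beta=1/\theta$ and bound $\max_f\ell_f$ by $(\sum_f\ell_f^\beta)^{1/\beta}$. We replace the $n$ factors one at a time by independent Gaussian factors, using Lemma 3.2 conditionally on all the other factors. The sum of the $n$ Gaussian processes so introduced has covariance $nP(fg)$. We therefore arrive at the quantity bounded in Theorem 2.4, with $T=\mathcal G$ and $s=n\mu^2=s_0$. □

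## 4. The factor $1/M$

Markov's inequality loses a factor of order $M$. For a single sum, the recovery of this factor is the subject of [20]. For a supremum we apply the entropy method to a truncation. We use the subadditivity of entropy [3, Chapter 4]: for a bounded positive function $F$ of independent variables,
$$\operatorname{Ent}F\le\sum_iE\operatorname{Ent}_iF.$$
Here $\operatorname{Ent}F=EF\log F-EF\log EF$, and the index $i$ means that only $X_i$ is integrated.

**PROPOSITION 4.1.** *Let $Z$ be a function of $X_1,\dots,X_n$ that changes by at most $1$ when one variable is changed. Consider $0<M\le\sqrt n$ and $H\ge0$, and set $\lambda=4M/\sqrt n$. If $Ee^{\lambda Z}\le e^{2M^2+H}$, then*
$$\Pr(Z\ge M\sqrt n)\le\frac{e^4(10M+H)}{M^2}\,e^{H-2M^2}.$$

**PROOF.** Set $\mathcal A=\{Z\ge M\sqrt n\}$, and assume $\Pr(\mathcal A)>0$. Set
$$Y=\min(Z-M\sqrt n+1,\,0),\qquad\Lambda(t)=\log Ee^{tY},\qquad\rho(t)=\Pr(\mathcal A)e^{-\Lambda(t)}.$$
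For $t\ge0$, the function $\Lambda$ is nonincreasing, and $\rho$ is nondecreasing and at most $1$. Since $\lambda\le4$, the hypothesis gives $\Lambda(\lambda)\le-2M^2+H+4$. So it is enough to prove
$$\rho(\lambda)\le(10M+H)/M^2.\tag{4.1}$$
We may assume $M\ge1$.

Fix all the variables except $X_i$. Then $Y$ ranges in an interval of length $1$. Its variance under any exponential tilt is at most $1/4$, so $\operatorname{Ent}_ie^{tY}\le(t^2/8)E_ie^{tY}$. If some value of $X_i$ gives a point of $\mathcal A$, then $Y=0$ for all values of $X_i$, and the entropy vanishes. In both cases,
$$\operatorname{Ent}_ie^{tY}\le\frac{t^2}8E_i\big(e^{tY}1_{\mathcal A^c}\big).$$
Subadditivity now gives $t\Lambda'-\Lambda\le(nt^2/8)(1-\rho)$.

For $\lambda\le t\le\lambda(1+1/M)$, we have $2M^2\le nt^2/8\le2M^2+4M+2$. Hence
$$\frac{t\rho'}\rho=-t\Lambda'\ge2M^2\rho-(10M+H).$$
If (4.1) fails, then $t\rho'\ge M^2\rho^2$ on this whole interval. Integration gives $1/\rho(\lambda)\ge M^2\log(1+1/M)\ge M/2$. This contradicts $\rho(\lambda)>10/M$. □

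## 5. Classes of sets and of functions

We have $\tau(M)=0$ for $M>\sqrt n$, so we assume $M\le\sqrt n$ and set $\lambda=4M/\sqrt n\le4$. All our hypotheses are preserved by $f\mapsto1-f$. It therefore suffices to bound $\Pr(Z_{\mathcal F}\ge M\sqrt n)$. We may also assume that the endpoints of all brackets take values in $[0,1]$, and that each bracket meets $\mathcal F$.

For the proof of Theorem 1.1, set $a=M^2/v$ and $b=n/v$. Then
$$b=16a/\lambda^2\ge a\ge1.$$

**LEMMA 5.1.** *Consider $n$ independent variables with arbitrary laws, and a finite class $\mathcal G$ of $[0,1]$-valued functions with $|\mathcal G|\le(9Wb^3)^v$. Suppose that, in $L^2$ of the average law,*
$$\operatorname{Cap}_{\mathcal G}(s)\le v\log\frac{eWs}{8v}+\lambda v\qquad\text{for }16v\le s\le n.\tag{5.1}$$
*Then, for $\lambda\le\lambda'\le\lambda(1+1/b)$,*
$$\log Ee^{\lambda'(Z_{\mathcal G}+v)}\le2M^2+H,\qquad\text{where }H=v\log(2e^3Wa)+Kva^{-1/4}.$$

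**PROOF.** We apply Theorem 3.1 at $\lambda'\le2\lambda\le8$. We have
$$\frac{n\lambda'^2}8\le2M^2\Big(1+\frac3b\Big)\le2M^2+2\lambda v,\qquad n\lambda'^4\ge16va\lambda^2.$$
We claim that we can take
$$\Delta/v\le\log(2e^3Wa)+K\sqrt\lambda\,\log(eb).\tag{5.2}$$

If $\lambda>200^{-2}$, this holds for $\Delta=\log|\mathcal G|$. Otherwise we use (3.2) with $\theta=\sqrt\lambda\ge100\lambda'$. Then
$$16v\le16M^2\le s_0\le16M^2e^{K\sqrt\lambda},\qquad s_0/\theta^2\le n.$$
So (5.1) applies, and
$$\frac\Delta v\le\theta\log(9Wb^3)+\int_\theta^1\log\frac{2eWa}{u^2}\,du+K\sqrt\lambda.$$
The total coefficient of $\log W$ is $1$, and $\int_0^1\log(u^{-2})\,du=2$. This proves (5.2).

Collecting the terms, we find
$$\frac1v\big(\log Ee^{\lambda'(Z_{\mathcal G}+v)}-2M^2\big)\le\log(2e^3Wa)+K\sqrt\lambda\,\log(eb)-16c_0a\lambda^2.$$
Set $y=a\lambda^2$, so that $b=16a^2/y$. Since $\log(eb)\le Kb^{1/36}$, the sum of the last two terms is at most $Ka^{-7/36}y^{2/9}-16c_0y$. The maximum of this expression over $y$ is at most $Ka^{-1/4}$. □

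**PROOF OF THEOREM 1.1.** In the first two steps we show that
$$\log Ee^{\lambda Z_{\mathcal F}}\le2M^2+H.\tag{5.3}$$

*Step 1: hypothesis* (ii). Cover $\mathcal F$ by at most $(Vb^2)^v$ brackets of size at most $b^{-2}$, and let $\mathcal G$ be the class of their upper endpoints. Each of these brackets satisfies $nP(f_2-f_1)\le n/b=v$. Hence $Z_{\mathcal F}\le Z_{\mathcal G}+v$.

In $L^2(P)$, every element of $\mathcal G$ is within $1/b$ of $\mathcal F$. A bracket of size $\varepsilon$ lies in the ball of radius $\sqrt\varepsilon/2$ about its midpoint. For $16v\le s\le n$, we take $\varepsilon=8v/s$ in (ii). Lemma 2.1 gives
$$\operatorname{Cap}_{\mathcal G}(s)\le v\log\frac{Vs}{8v}+\frac s2\Big(\sqrt{\frac{2v}s}+\frac1b\Big)^2\le v\log\frac{Vs}{8v}+v\big(1+b^{-1/2}\big)^2.$$
Since $b^{-1/2}\le\lambda/4\le1$, this implies (5.1). Lemma 5.1 with $\lambda'=\lambda$ gives (5.3).

*Step 2: hypotheses* (i) *and* (iii). Set $k=\lceil b\rceil+1\le3b$ and $\lambda'=\lambda k/(k-1)\le\lambda(1+1/b)$. Consider an independent array $(X_{ij})_{i\le n,\,j\le k}$, where $X_{ij}$ has law $P_i$. Let $Q_i$ be the empirical measure of row $i$, and set $Q=n^{-1}\sum Q_i$.

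Given the first column, the conditional expectation of $\lambda'(f(X_{i1})-Q_if)$ is $\lambda(f(X_{i1})-P_if)$. By Jensen's inequality and exchangeability within each row,
$$Ee^{\lambda Z_{\mathcal F}}\le E\exp\Big(\lambda'\sup_{f\in\mathcal F}\sum_{i\le n}\big(f(X_i')-Q_if\big)\Big),$$
where $X'_i$ is an entry of row $i$ chosen uniformly, independently for each $i$. We fix the array. The $X_i'$ are then independent, with laws $Q_i$, and it suffices to bound the conditional expectation.

Under (i), let $\mathcal G\subset\mathcal F$ be the subset given by the hypothesis for $Q$ and $\varepsilon=1/(kb^2)$. Thus $|\mathcal G|\le(3Vb^3)^v$. If $Qh^2\le1/(kb^2)$, then
$$\Big(\sum_i\big(h(X_i')-Q_ih\big)\Big)^2\le n\sum_{i,j}\big(h(X_{ij})-Q_ih\big)^2\le n^2k\,Qh^2\le v^2.$$
So replacing $\mathcal F$ by $\mathcal G$ lowers the supremum by at most $v$. Lemma 2.1, together with (i) for $\varepsilon=2v/s$, gives $\operatorname{Cap}_{\mathcal G}(s)\le v\log(eVs/2v)$ for $s\ge16v$. This implies (5.1) with $W=4V$.

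Under (iii), let $\mathcal G$ contain one set for each trace of $\mathcal F$ on the array. The supremum is unchanged. Sauer's lemma gives $|\mathcal G|\le(enk/v)^v\le(3eb^2)^v$, and Lemma 2.2 gives (5.1) with $W=1/\log2$.

In both cases Lemma 5.1 yields (5.3).

*Step 3.* Proposition 4.1 applies to $Z_{\mathcal F}$. Since $M=\sqrt{av}$ and $v\ge1/2$, we have
$$10+\frac HM\le10+K\log(eW)\sqrt v\,a^{-1/4}\le K\log(eW)\exp(va^{-1/4}).$$
This gives (1.2). □

**PROOF OF THE UPPER BOUND IN THEOREM 1.3.** Set $\delta=n^{\gamma-1}$. Let $\mathcal G$ consist of the upper endpoints of a cover by brackets of sets of size at most $\delta$, with $\log|\mathcal G|\le A\delta^{-\alpha}=An^\gamma$. Then $Z_{\mathcal F}\le Z_{\mathcal G}+n^\gamma$. Also,
$$n^\gamma=16^\gamma M^{2\gamma}\lambda^{-2\gamma}.$$

Fix $0<\eta<1$. In $L^2(P)$, each element of $\mathcal G$ is within $\sqrt\delta$ of $\mathcal F$. By Lemma 2.1, for $0<\varepsilon\le1$,
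$$\operatorname{Cap}_{\mathcal G}(s)\le A\varepsilon^{-\alpha}+\frac s2\Big(\frac{\sqrt\varepsilon}2+\sqrt\delta\Big)^2\le(1+\eta)\Big(A\varepsilon^{-\alpha}+\frac{s\varepsilon}8\Big)+\frac{s\delta}\eta.$$
For $s\ge8\alpha A$, the choice $\varepsilon=(8\alpha A/s)^{1-\gamma}$ gives
$$\operatorname{Cap}_{\mathcal G}(s)\le(1+\eta)(1+\alpha)A^{1-\gamma}\Big(\frac s{8\alpha}\Big)^\gamma+\frac{s\delta}\eta.\tag{5.4}$$

Since $\alpha<1$, we can fix $\zeta$ with $2\gamma<\zeta<1$. Set $\theta=\lambda^\zeta$. If $\lambda\le\lambda_0$, with $\lambda_0=\lambda_0(A,\alpha,\eta)$ small enough, then $100\lambda\le\theta\le1$ and $16M^2\le s_0\le16(1+\eta)M^2$.

We insert (5.4) in (3.2), with $M$ large. As $\int_0^1u^{-2\gamma}du=(1+\alpha)/(1-\alpha)$, the first term of (5.4) contributes at most $(1+\eta)^2\Xi(M)$. The other contributions to $\log Ee^{\lambda Z_{\mathcal F}}-2M^2$ total at most
$$\lambda n^\gamma+\theta An^\gamma+\frac{s_0\delta}{\eta\theta}\le\Big(1+A+\frac2\eta\Big)16^\gamma M^{2\gamma}\lambda^{\zeta-2\gamma}.$$
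After decreasing $\lambda_0$, this is at most $\eta\,\Xi(M)$.

If $\lambda>\lambda_0$, we use $\Delta=\log|\mathcal G|$. Since $n\ge M^2$, we have $(A+4)n^\gamma\le c_0n\lambda_0^4$ for large $M$. So in this case $\log Ee^{\lambda Z_{\mathcal F}}\le2M^2$.

In both cases we conclude by Markov's inequality, since $\lambda M\sqrt n=4M^2$ and $\eta$ is arbitrary. □

## 6. Lower bounds

Consider numbers $1/2=\delta_0>\delta_1>\cdots$ tending to $0$, and integers $N_k\ge1$ with $N_0=1$. Set $p_0=1/2$, and $p_k=\delta_{k-1}-\delta_k$ for $k\ge1$. Let $\Omega$ be the disjoint union of the cubes $\Omega_k=\{-1,1\}^{N_k}$, $k\ge0$. Let $P$ spread mass $p_k$ uniformly on $\Omega_k$.

Our class consists of the sets
$$C_{\mathbf j}=\bigcup_{k\ge0}\{\omega\in\Omega_k;\ \omega_{j_k}=1\},$$
where $1\le j_k\le N_k$, and $j_k=1$ for all but finitely many $k$. Fixing $j_1,\dots,j_k$ determines the set outside $\bigcup_{l>k}\Omega_l$. Hence
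$$N_1\cdots N_k\ \text{brackets of size }\delta_k\text{ cover the class}.\tag{6.1}$$

For independent standard normal variables $g_j$, set
$$S(N,t)=E\max_{j\le N}e^{tg_j-t^2/2},\qquad m_N=E\max_{j\le N}g_j.$$
We recall that $m_N\le\sqrt{2\log N}$, and that $m_N\sim\sqrt{2\log N}$ as $N\to\infty$. Set $\psi(x)=1-(1-x)_+^2$.

**LEMMA 6.1.** *Consider $t\ge0$, and tilt the law of $(g_j)$ by $\exp(t\max_jg_j)$. Then $\max_jg_j-t$ has variance at most $1$. Its mean lies in $[0,m_N]$ and tends to $0$ as $t\to\infty$. Moreover, $S(N,t)$ is nondecreasing in $t$, lies in $[1,N]$, and, for $N\ge2$,*
$$\log S(N,t)\ge\tfrac12m_N^2\,\psi(t/m_N),\qquad S(N,t)\ge N\big(1-Ne^{-t^2/4}\big).\tag{6.2}$$

**PROOF.** The tilted density of $\max_j g_j-t$ is proportional to $\phi(x)(1-\Phi(x+t))^{N-1}$. The second factor is log-concave, so the variance is at most $1$. The mean $m(t)$ tends to $0$ by dominated convergence.

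We have $m(t)=\partial_t\log S(N,t)$ and $m(0)=m_N$. Also $m'(t)$ is the variance minus $1$, so $-1\le m'\le0$. Thus $(m_N-t)_+\le m(t)\le m_N$, and integration gives the first inequality of (6.2).

Finally, $S(N,t)=N\Pr(g_1+t>\max_{2\le j\le N}g_j)$. This gives $S\le N$ and, by a union bound, the second inequality. □

**PROPOSITION 6.2.** *If $\sum_k\sqrt{p_k\log N_k}<\infty$, then, for all sufficiently large $M$,*
$$\liminf_{n\to\infty}\tau(M)\ge\frac{e^{-2M^2}}{KM}\prod_{k\ge1}S(N_k,t_k),\qquad t_k=2M\sqrt{p_k}.$$

**PROOF.** We have $1_{C_{\mathbf j}}-\frac12=\frac12\sum_k\omega_{j_k}1_{\Omega_k}$. The functions $\omega_j1_{\Omega_k}$ are centered and orthogonal, with squared norms $p_k$. Apply the central limit theorem to the finite subclass for which $j_k=1$ when $k>L$. It gives $\liminf_n\tau(M)\ge\Pr(\Gamma>M)$, where
$$\Gamma=\frac12\sqrt{p_0+\delta_L}\;g+\frac12\sum_{1\le k\le L}\sqrt{p_k}\,\max_{j\le N_k}g_{kj},$$
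and $g$ and the $g_{kj}$ are independent standard normal variables. We have
$$Ee^{4M\Gamma}=e^{2M^2}\prod_{k\le L}S(N_k,t_k).$$

Tilt the probability by $e^{4M\Gamma}$. Then $\Gamma-M$ is the sum of a centered normal variable with variance in $[1/8,1/4]$ and of the independent variable
$$R=\frac12\sum_{1\le k\le L}\sqrt{p_k}\,\big(\max_jg_{kj}-t_k\big).$$
By Lemma 6.1, the variance of $R$ is at most $1/8$. By that lemma and dominated convergence, its mean tends to $0$ as $M\to\infty$, uniformly in $L$. So for large $M$ we have $|R|\le2$ with tilted probability at least $1/2$. The tilted density of $\Gamma-M$ is then at least $1/K$ on $[0,1]$. Therefore
$$\Pr(\Gamma>M)\ge e^{-4M^2}\,Ee^{4M\Gamma}\,\frac1K\int_0^1e^{-4Mx}\,dx.$$
It remains to let $L\to\infty$. □

**PROOF OF THEOREM 1.2(a).** For an integer $B\ge2$, set
$$\psi_B(y)=\frac{\log S\big(B,e^{y/2}\sqrt{2\log B}\big)}{\log B},\qquad J_B=\int_{-\infty}^\infty\big(\psi_B(y)-1_{\{y>0\}}\big)\,dy.$$
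The function $\psi_B$ is nondecreasing, with values in $[0,1]$. By (6.2), we have $\liminf_B\psi_B(y)\ge\psi(e^{y/2})$, and also $1-\psi_B(y)\le3\cdot2^{-e^y/4}$ when $e^y\ge4$. Fatou's lemma gives
$$\liminf_{B\to\infty}J_B\ge\int_{-\infty}^0\big(2e^{y/2}-e^y\big)\,dy=3.$$
We fix $B$ such that $2e^{J_B}>c$.

Set $h=(\log B)/v$, and take
$$\delta_k=\tfrac12e^{-kh},\qquad N_1=\lfloor(2V)^v\rfloor,\qquad N_k=B\quad(k\ge2).$$
If $\delta_k\le\varepsilon<\delta_{k-1}$, then $N_1\cdots N_k\le(V/\delta_{k-1})^v\le(V/\varepsilon)^v$. If $\varepsilon\ge1/2$, one bracket suffices. So (ii) holds by (6.1), and Proposition 6.2 applies.

Set $a=M^2/v$. Since $p_k\ge he^{-kh}/2$, we have $t_k^2\ge2(\log B)\,ae^{-kh}$. For $\log a\ge2h$, it follows that
$$\sum_{k\ge2}\log S(B,t_k)\ge vh\sum_{k\ge2}\psi_B(\log a-kh)\ge v\int_{-\infty}^{\log a-2h}\psi_B\ge v(\log a-2h+J_B).$$
For large $M$, (6.2) also gives $S(N_1,t_1)\ge N_1/2\ge(2V)^v/4$. Hence
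$$\liminf_{n\to\infty}\tau(M)\ge\frac{1}{4KB^2M}\Big(\frac{2e^{J_B}VM^2}{v}\Big)^ve^{-2M^2}.$$
We choose $v_0$ such that $(2e^{J_B}/c)^{v_0}\ge4KB^2$. □

**PROOF OF THE LOWER BOUND IN THEOREM 1.3.** Fix an integer $k_0\ge1$ with $(A/k_0^2)^{1/\alpha}<1/2$. For $k\ge1$, take
$$\delta_k=\big(A/(k+k_0)^2\big)^{1/\alpha},\qquad N_k=\lfloor e^{2k-2}\rfloor.$$
Then $N_1=1$, and $\log(N_1\cdots N_k)\le k(k-1)\le A\delta_{k-1}^{-\alpha}$ for $k\ge2$. By (6.1), the class satisfies the bracketing hypothesis.

As $k\to\infty$, we have
$$p_k\sim\frac2\alpha A^{1/\alpha}k^{-1-2/\alpha},\qquad m_{N_k}^2\sim4k.$$
Since $\alpha<1$, Proposition 6.2 applies. Define $\kappa>0$ by $\kappa^2=A^{1-\gamma}(2M^2/\alpha)^\gamma$. Then $t_k/m_{N_k}\sim(\kappa/k)^{1/\gamma}$ as $k\to\infty$, uniformly in $M$. By (6.2) and Fatou's lemma,
$$\liminf_{M\to\infty}\frac1{\kappa^2}\sum_k\log S(N_k,t_k)\ge\int_0^\infty2x\,\psi(x^{-1/\gamma})\,dx=1+\frac{4\alpha}{1-\alpha}-\alpha=\frac{(1+\alpha)^2}{1-\alpha}.$$
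The factor $1/(KM)$ of Proposition 6.2 is negligible at this scale. □

**PROOF OF THEOREM 1.2(b).** Let $P$ be uniform on $\{1,\dots,D\}\times[0,1]\times\{-1,1\}$. For each $\mathbf t\in[0,1]^D$ with rational coordinates, at most $v$ of which are nonzero, set
$$C_{\mathbf t}=\{(k,x,\omega);\ \omega=-1\}\ \triangle\ \{(k,x,\omega);\ x<t_k\}.$$
Taking the symmetric difference with a fixed set does not affect shattering. A set shattered by the sets $\{x<t_k\}$ has at most one point for each $k$, and hence at most $v$ points. Thus (iii) holds.

Let $B_1,\dots,B_D$ be independent Brownian motions. The finite-dimensional laws of the normalized empirical process converge to those of $(2\sqrt D)^{-1}\sum_k(2B_k(t_k)-B_k(1))$. Therefore
$$\liminf_{n\to\infty}\tau(M)\ge\Pr\Big(\max_{|J|=v}\Sigma_J>2M\sqrt D\Big),\qquad\Sigma_J=2\sum_{k\in J}\max_{[0,1]}B_k-\sum_{k\le D}B_k(1).$$

By the reflection principle, $2\max B_k-B_k(1)$ has density $2x_+^2\phi(x)$, and $\max B_k-B_k(1)$ has density $2\cdot1_{\{x>0\}}\phi(x)$. Thus
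$$\Pr\big(\Sigma_J>2M\sqrt D\big)=E\Big(\prod_{k\in J}2(g_k)_+^2\ ;\ \sum_{k\le D}g_k>2M\sqrt D\Big)\sim\Big(\frac{8M^2}D\Big)^v\Phi(2M).$$
The equivalence holds because, conditionally on the last event, each $g_k-2M/\sqrt D$ stays bounded in every $L^p$, $p<\infty$, as $M\to\infty$.

For $J\ne J'$, the same computation applies to $(\Sigma_J+\Sigma_{J'})/2$. Only the indices in $J\cap J'$ now produce a quadratic factor. So the probability that $\Sigma_J$ and $\Sigma_{J'}$ both exceed $2M\sqrt D$ is $O(M^{2v-2})\Phi(2M)$. Bonferroni's inequality completes the proof. □
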